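# Predicting Twice as Much Helps: Provable Self-Supervised Learning for Every Function Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction-based self-supervised learning predicts one part of the input from another and fits a linear layer on the predictions. Suppose the two parts are conditionally independent given a $k$-valued label. Lee, Lei, Saunshi and Zhuo showed that the method is then as expressive as supervised learning, provided the function class is linear or universal. Networks of fixed size, trees and sparse predictors are neither, and for such classes reconstruction can fail completely.

We show that doubling the width restores the guarantee. From any class one can draw $2k-1$ members, without labels, whose span is in expectation as accurate on every function of the label as the best member trained for that task. The factor two is optimal. More generally, we determine the asymptotically optimal width at which a guarantee for an ideal $k$-dimensional representation transfers to an arbitrary class. For encoders with many outputs and balanced classes, $t$ encoders come within $2/(t+1)$ of the best supervised encoder, for every $k$.

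## 1 Introduction

Self-supervised learning (SSL) trains a representation on a pretext task made from unlabeled inputs. Lee et al. [1] explain its success for tasks that predict a view $X_2$ from a view $X_1$. If the views are independent given the label $Y$, and a rank condition holds, then $\mathbb E[Y|X_1]$ is linear in $\psi^*=\mathbb E[X_2|X_1]$.

Their analysis covers two kinds of function class. A universal class contains $\psi^*$. A linear class may miss $\psi^*$, but there they prove a competitive guarantee: the pretext solution is as expressive as the best supervised predictor in the class [1, Lemma 3.4]. This works because projection onto a linear class is a linear map. For the classes between these extremes, we ask:

> *Can self-supervision compete with the best supervised predictor in an arbitrary function class? How wide must the representation be?*

A small example shows the difficulty. Let $X_1=(s_1,s_2)$ be two independent uniform signs, a background and an object, and let the label be the pair. Given the label, each pixel of $X_2$ has mean $s_1+0.1\,g_j(s_1,s_2)$, where the $g_j$ are generic functions bounded by one. Conditional independence holds, as does the rank condition once there are four pixels. Now allow a predictor to be any multiple of $s_1$ or of $s_2$. Every pixel is best predicted from $s_1$. So the representation contains nothing about $s_2$, however many pixels there are, although a supervised learner predicts $s_2$ perfectly.

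One could fit a separate predictor for every linear combination of pixels. These predictors can span a space of arbitrarily large dimension, and the saving in labels would be lost. The main point of this paper is that about $2k$ of them can stand in for all the others.

**Contributions.** Let $\mathrm{opt}$ be the error of the best supervised predictor in the class.

- Under conditional independence (CI), a random representation of width $t\ge k$ has expected approximation error at most $\max\{1,\frac{k}{t-k+1}\}\cdot\mathrm{opt}$. Nothing is lost at $t=2k-1$.
- Without any independence assumption, let an ideal $k$-dimensional representation have error $e$ on a task. For $\alpha\ge1$ and $\gamma>0$, expected error $\alpha\cdot\mathrm{opt}+(1+\gamma)e$ is achievable on all tasks whenever
$$t+1\ \ge\ k\,(1+1/\alpha+1/\gamma).$$
The coefficient of $k$ is optimal for every $\alpha$ and $\gamma$. We derive bounds under approximate CI and with finite samples.
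- For encoders with many outputs, one can draw $t$ of them so that any competitor is better on a space of tasks of expected dimension at most $(2k-1)/(t+1)$.
- A greedy procedure that learns its targets together with its predictors comes within $\eta$ of $\mathrm{opt}$ in $O(k\log^2(1/\eta))$ steps.

### 1.1 Related work

**Theory for SSL.** Du and Xiang [2] characterize when the ideal reconstruction supports an optimal linear predictor. Guarantees for contrastive learning [3, 4] likewise need a class that can approximate an ideal solution. Saunshi et al. [5] and HaoChen and Ma [6] show that the function class can decide the outcome. The closest earlier question is that of Arora et al. [7], who asked whether the minimizer of a contrastive loss competes with the best supervised member of its class. They gave counterexamples, and a weaker guarantee under a concentration assumption. We allow a wider representation and assume nothing about the class. Empirically, SSL is known to gain substantially from width [8, 9].

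**Subset selection.** Our main tool is volume sampling [10]. Guruswami and Sinop [11] proved that $t$ columns approximate their own matrix within a factor $(t+1)/(t+1-k)$ of its best rank-$k$ squared error. In our terms this is an average-case statement about targets that belong to the class. We use their method of symmetric polynomials, and a formula for the expected projection found in Belhadji et al. [12]. The new step is to compare, with coefficient exactly one, against approximants of targets outside the class.

When the members of the class are orthonormal, our problem under CI becomes that of finding a volumetric spanner [13]. For that case the ratio $k/(t-k+1)$, and hence the number $2k-1$, is implicit in Bhaskara et al. [14, Theorem 3.6], without randomness. We allow arbitrary correlations between members. The minimax argument in Section 6.1 is borrowed from stable lotteries in voting [15].

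### 1.2 Overview of results

Section 2 fixes the setting. Section 3 treats exact CI. Section 4 contains the main theorem, its optimality and the finite-sample bound. Section 5 applies the theorem to topic models. Section 6 treats wide encoders and the greedy procedure. Omitted proofs are in the appendix.

## 2 Preliminary

### 2.1 Notation

Functions of $X_1$ are square integrable, with $\|f\|^2=\mathbb E\|f(X_1)\|_2^2$. The span of a vector-valued function is the span of its coordinates in $L^2(P_{X_1})$. The approximation error of a representation $\psi$ on a target $f$ is
$$e_{\rm apx}(\psi;f)=\min_W\|f-W\psi\|^2 .$$

Let $\mathcal H$ be a nonempty class of scalar functions. The supervised benchmark for $f=(f_y)_y$ is
$$\mathrm{opt}(f)=\sum_y\ \inf_{h\in\mathcal H,\ c\in\mathbb R}\|f_y-ch\|^2 .$$
Each coordinate may choose its own member. We take $\mathcal H$ finite unless stated otherwise, and no population bound depends on its size. Theorem 4.1 also covers infinite classes.

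### 2.2 Setup and methodology

The pretext target $X_2\in\mathbb R^{d_2}$ is square integrable, and $\psi^*=\mathbb E[X_2|X_1]$. We use the latent-variable setting of [1], with our $k$ in place of their $km$.

**Assumption 2.1.** The label $Y$ is a function of a variable $\bar Y$ with $k$ values, and the vectors $\mathbb E[X_2|\bar Y=y]$ are linearly independent.

Then some matrix $W$ satisfies $W\,\mathbb E[X_2|\bar Y]=Y$. Take one of least operator norm, and call that norm $1/\beta$. Put
$$\bar\psi=\mathbb E\big[\mathbb E[X_2|\bar Y]\,\big|\,X_1\big],\qquad \epsilon_{\rm CI}=\|\psi^*-\bar\psi\| .$$
The span of $\bar\psi$ has dimension at most $k$, and $f^*:=\mathbb E[Y|X_1]=W\bar\psi$. If $X_1\perp X_2\mid\bar Y$, then $\epsilon_{\rm CI}=0$.

A *committee of width $t$* is a set $S$ of at most $t$ members of $\mathcal H$, viewed as the representation $(h(X_1))_{h\in S}$. Learning has two steps.

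*Step 1 (pretext task).* Draw a committee from a law determined by $P_{X_1X_2}$ and $\mathcal H$. We call such a committee *label-free*.

*Step 2 (downstream task).* Regress $Y$ linearly on the committee.

The pretext loss is linked to approximation error by
$$\mathbb E\big(a^\top X_2-u(X_1)\big)^2=\|a^\top\psi^*-u\|^2+\mathbb E\,\mathrm{Var}(a^\top X_2|X_1). \tag{1}$$
The last term cancels when two predictors are compared. A guarantee with coefficient exactly one in front of $\mathrm{opt}$ can therefore be stated in terms of pretext losses, without knowing $\psi^*$.

## 3 Competitive recovery with conditional independence

**Theorem 3.1 (Approximation error).** Suppose Assumption 2.1 holds and $\epsilon_{\rm CI}=0$. For every $\mathcal H$ and $t\ge k$ there is a label-free random committee $S$ of width $t$ such that, for every label $Y$ that is a function of $\bar Y$,
$$\mathbb E_S\,e_{\rm apx}(S;f^*)\le\max\Big\{1,\frac{k}{t-k+1}\Big\}\,\mathrm{opt}(f^*).$$

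There are $2^k$ binary functions of $\bar Y$, and each may have a different best predictor. One random committee of width $2k-1$ matches each of them in expectation.

*Proof sketch.* By minimax duality it suffices to handle a weighted list of tasks, each with its own approximant. The tasks form a matrix of rank at most $k$, while the approximants may have any rank. Choose $t$ approximants with probability proportional to their squared volume. The residuals split into a part that is linear in the task and an orthogonal remainder. The first part enters the error with coefficient one, and the second with coefficient $k/(t-k+1)$. Formally, this is the case $\psi^\circ=\psi^*$, $\gamma=\infty$ of Theorem 4.1. ∎

For linear and universal classes width $k$ is enough. For general classes it is not.

**Proposition 3.2.** For every $k\ge2$ there is an instance with exact CI, satisfying Assumption 2.1, in which every committee of width $2k-2$ has $e_{\rm apx}(S;f^*)>\mathrm{opt}(f^*)$ for some scalar function $Y$ of $\bar Y$.

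Theorem 4.2 below shows that random committees also need width $(2-o(1))k$.

## 4 Beyond conditional independence

CI was used only to place the tasks in a known $k$-dimensional space. The main theorem applies to every target, and charges for its distance from that space.

**Theorem 4.1 (Transfer to an arbitrary class).** Let $\psi^\circ$ be any representation whose span has dimension at most $k$. Let $\alpha\ge1$, $\gamma\in(0,\infty]$ and
$$t+1\ge k\,(1+1/\alpha+1/\gamma).$$
There is a random committee $S$ of width $t$, with law determined by $P_{X_1}$, $\psi^\circ$ and $\mathcal H$, such that for every $f$,
$$\mathbb E_S\,e_{\rm apx}(S;f)\le\alpha\,\mathrm{opt}(f)+(1+\gamma)\,e_{\rm apx}(\psi^\circ;f). \tag{2}$$
Here $\infty\cdot0=0$. For infinite $\mathcal H$ and any $\eta>0$, the same holds at the same width with $\eta\|f\|^2$ added to the right side.

**Theorem 4.2 (The width is optimal).** Fix $\alpha\ge1$, $\gamma\in(0,\infty]$ and $\tau<1+1/\alpha+1/\gamma$. For all large $k$ there is an instance with exact CI, satisfying Assumption 2.1, in which no random committee of width at most $\tau k$ satisfies (2) for all $f$ with $\psi^\circ=\psi^*$. If $\gamma=\infty$, the violating target is $\mathbb E[Y|X_1]$ for a scalar function $Y$ of $\bar Y$.

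**Corollary 4.3 (Approximate CI).** Under Assumption 2.1 there is a label-free random committee of width $3k-1$ with
$$\mathbb E_S\,e_{\rm apx}(S;f^*)\le\mathrm{opt}(f^*)+8\,\epsilon_{\rm CI}^2/\beta^2 .$$

*Proof.* Let $\psi^\circ$ be the projection of $\psi^*$ on its top $k$ uncentered principal components. Then $\|\psi^\circ-\psi^*\|\le\|\bar\psi-\psi^*\|$, so $\|f^*-W\psi^\circ\|\le2\epsilon_{\rm CI}/\beta$. Apply Theorem 4.1 with $\alpha=\gamma=1$. ∎

**Remark 4.1.** One may instead take $\psi^\circ$ to be the nonlinear CCA representation of [1, Section 6], or the spectral representation of [4]. Any bound $e$ on its approximation error becomes $\mathrm{opt}+2e$ for an arbitrary class, at less than three times the width.

**Finite samples.** Let $\hat{\mathbb E}$ be the average over $n_1$ unlabeled pairs, and suppose
$$\big|(\hat{\mathbb E}-\mathbb E)[gg']\big|\le\zeta\quad\text{for all }g,g'\in\mathcal H\cup\{a^\top X_2:\|a\|\le1\}. \tag{3}$$
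If $|h|\le1$ and $\|X_2\|\le1$, Hoeffding's inequality in Hilbert space and a union bound give (3) with probability $1-\delta$, for $\zeta=O\big(\sqrt{\log(2|\mathcal H|/\delta)/n_1}\big)$.

Define the pretext losses
$$L_\lambda(a,S)=\min_c\ \mathbb E\Big(a^\top X_2-\sum_{h\in S}c_hh\Big)^2+\lambda\|c\|^2,\qquad L(a,h)=\mathbb E(a^\top X_2-h)^2,$$
and write $\hat L$ for their empirical versions. Take $t=3k-1$, $\lambda=2t\zeta$ and $b\ge\max\{1,1/\beta\}$. Among laws on committees of width $t$, let $\hat\pi$ minimize
$$\hat\Delta(\pi)=\max_{\|a\|\le b,\ h\in\mathcal H}\ \mathbb E_{S\sim\pi}\hat L_\lambda(a,S)-\hat L(a,h).$$
Draw $S\sim\hat\pi$. Fit minimum-norm least squares on $n_2$ independent labeled samples, and clip the result to $[-1,1]$ to obtain $\hat f$.

**Theorem 4.4 (Excess risk).** Suppose Assumption 2.1 and (3) hold, and $Y\in[-1,1]$. In expectation over $S$ and the labeled samples,
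$$\mathbb E\|\hat f-f^*\|^2\le\underbrace{\Big(\sqrt{\min_{h\in\mathcal H}\|f^*-h\|^2+20kb^2\zeta}+3b\,\epsilon_{\rm CI}\Big)^2}_{\text{approximation error}}+\underbrace{\frac{24k}{n_2}}_{\text{estimation error}} .$$

The corresponding bound in [1, Theorem 4.2] contains $\epsilon_{\rm pre}^2/\beta^2$, where $\epsilon_{\rm pre}$ is the distance from the learned representation to $\psi^*$. For a misspecified nonlinear class this term need not vanish with more data. Here misspecification enters only through the supervised error and is not amplified by $1/\beta$. The size of $\mathcal H$ affects only the unlabeled sample size.

## 5 Example: Keywords in a topic model

Consider the topic model of [1, Section 5], with a word-topic matrix $A$ of full column rank $k$ and topic proportions $\mu$. Let $X_1$ and $X_2$ be the word frequencies in the two halves of a document. Then $\psi^*=A\,\mathbb E[\mu|X_1]$. The downstream targets $f_w=w^\top\mathbb E[\mu|X_1]$ lie in its span.

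**Corollary 5.1.** For every $s$ there is a label-free random list of at most $(2k-1)s$ words with the following property. For every $w$, the expected error of the best linear predictor of $f_w$ from these words is at most that of the best linear predictor from any $s$ words.

*Proof.* Apply Theorem 4.1 with $\psi^\circ=\psi^*$, $\alpha=1$ and $\gamma=\infty$ to the class of $s$-sparse linear functions of $X_1$. Take the union of the supports in the committee. There are finitely many word lists, so their laws have a limit point as $\eta\to0$. ∎

No incoherence or anchor-word condition is needed, and the bound does not depend on the size of the vocabulary.

## 6 Wide encoders and learned targets

In this section $\mathcal V=\mathrm{span}\,\psi^*$ has dimension at most $k$. For a representation $\phi$, let $R_\phi$ be the second-moment matrix of the residual in the linear regression of $X_2$ on $\phi$. By (1),
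$$a^\top(R_{\phi'}-R_\phi)a=e_{\rm apx}(\phi';a^\top\psi^*)-e_{\rm apx}(\phi;a^\top\psi^*). \tag{4}$$

### 6.1 Guarantees with few encoders

So far each member supplied one feature. Now let $\Phi$ be a finite family of vector-valued encoders, and let a committee keep all outputs of its members. The number of members then need not grow with $k$.

Define the *advantage* $\mathrm{adv}(\phi,\phi')$ as the number of positive eigenvalues of $R_{\phi'}-R_\phi$. By (4), it is the largest dimension of a subspace of $\mathcal V$ on which $\phi$ approximates every nonzero target strictly better than $\phi'$.

**Lemma 6.1.** Let $\phi_1,\dots,\phi_N$ be any encoders, and let $\phi_{-i}$ concatenate all except the $i$-th. Then
$$\sum_i\mathrm{adv}(\phi_i,\phi_{-i})\le2k-1 .$$

The instance in Proposition 3.2 attains equality.

**Theorem 6.2.** For every $t\ge1$ there is a label-free random committee $S$ of $t$ encoders with
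$$\mathbb E_S\,\mathrm{adv}(\phi,S)\le\frac{2k-1}{t+1}\qquad\text{for all }\phi\in\Phi .$$
A fixed committee of $t^2$ encoders achieves twice this bound.

If in addition Assumption 2.1 holds, $\epsilon_{\rm CI}=0$, and $Y$ is the one-hot encoding of a uniform $\bar Y$, then the random committee satisfies
$$\mathbb E_S\,e_{\rm apx}(S;f^*)\le\min_{\phi\in\Phi}e_{\rm apx}(\phi;f^*)+\frac2{t+1}.$$
No label-free rule can replace $2/(t+1)$ by a number below $1/(10t)$ for all instances.

In the last setting, regressing $X_2$ on the committee reduces its dimension to at most $k$ with no change in error [1, Lemma 3.4]. So the extra width costs no extra labels.

### 6.2 Connection to the ACE algorithm

The example in Section 1 fails because its pretext targets are fixed in advance. The alternating conditional expectation (ACE) algorithm [16] learns the target together with the predictor. This suggests maximizing the gap
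$$g(S)=\sup_{\|a\|\le1,\ h\in\mathcal H,\ c\in\mathbb R}\ a^\top R_Sa-\mathbb E\big(a^\top X_2-c\,h(X_1)\big)^2 .$$
Start from the empty committee. At each step find $(a,h,c)$ of value at least $g(S)/2$, and add $h$ to $S$. The class may be infinite here.

**Theorem 6.3.** Let $\Lambda=\|\mathbb E\,\psi^*\psi^{*\top}\|_{\rm op}$ and $0<\eta<\Lambda$. After at most
$$5k\,\lceil\log_2(\Lambda/\eta)\rceil\,\ln(1+4\Lambda/\eta)$$
steps, $e_{\rm apx}(S;a^\top\psi^*)\le\mathrm{opt}(a^\top\psi^*)+\eta\|a\|^2$ for all $a$.

## 7 Conclusion

The competitive guarantee of [1] for linear classes extends to every function class once the width is doubled, and the factor two is necessary. The same argument transfers any squared-error guarantee for an ideal low-dimensional representation.

Our optimal committees come from a minimax argument, and we do not claim that they can be found efficiently. The greedy procedure pays logarithmic factors in width. We also do not know whether width $2k-1$ can be attained without randomness.

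## Appendix A: Omitted proof of the main theorem

**Lemma A.1.** Let $H,F\in\mathbb R^{n\times N}$, let $P$ be an orthogonal projection on $\mathbb R^N$ of rank at most $k$, and let $t\ge k$. Put $\kappa=k/(t-k+1)$. Write $Q_S$ for the projection orthogonal to the columns of $H$ indexed by $S$. Some $S$ with $|S|\le t$ satisfies
$$\|Q_SFP\|_F^2\le\|(F-H)P\|_F^2+\kappa\,\|H(I-P)\|_F^2 .$$

*Proof.* If $\mathrm{rank}\,H\le t$, choose columns that span its range. Then $Q_SFP=Q_S(F-H)P$ and the claim follows.

Otherwise, rotate $\mathbb R^n$ so that $HH^\top=\mathrm{diag}(\lambda)$. Let $e_t$ be the elementary symmetric polynomial of degree $t$, applied to a matrix through its eigenvalues. Draw $S$ of size $t$ with probability $\det(H_S^\top H_S)/e_t(\lambda)$.

*Step 1: the expected projection.* For $z\in\mathbb R^n$, the product $\det(H_S^\top H_S)\|Q_Sz\|^2$ is the Gram determinant of $(H_S,z)$. Its sum over $S$ is the sum of those principal minors of order $t+1$ of the Gram matrix of $(H,z)$ that involve $z$. This equals
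$$e_{t+1}(HH^\top+zz^\top)-e_{t+1}(HH^\top)=\sum_jz_j^2\,e_t(\lambda_{-j}),$$
where $\lambda_{-j}$ omits the $j$-th entry.

Put $\theta_j=e_t(\lambda_{-j})/e_{t-1}(\lambda_{-j})$, which is positive because $\mathrm{rank}\,H>t$. Since $e_t(\lambda)=e_t(\lambda_{-j})+\lambda_je_{t-1}(\lambda_{-j})$,
$$\mathbb E\,Q_S=\mathrm{diag}\Big(\frac{\theta_j}{\theta_j+\lambda_j}\Big).$$

*Step 2: one row at a time.* Let $H_j,F_j\in\mathbb R^N$ be the rows. Write $\|PH_j\|^2=p_j\lambda_j$, with $p_j=0$ if $\lambda_j=0$. The rows of $H$ are orthogonal, so $p_j\in[0,1]$ and $\sum_jp_j\le k$.

With $\delta_j=\|P(F_j-H_j)\|$, Cauchy–Schwarz gives
$$\|PF_j\|^2\le\big(\delta_j+\sqrt{p_j\lambda_j}\big)^2\le(\delta_j^2+p_j\theta_j)(1+\lambda_j/\theta_j).$$
Together with Step 1, this yields
$$\mathbb E\|Q_SFP\|_F^2\le\|(F-H)P\|_F^2+\sum_jp_j\theta_j .$$

*Step 3: the remainder.* As $\|H(I-P)\|_F^2=\sum_j(1-p_j)\lambda_j$, it remains to prove
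$$\sum_jp_j\theta_j\le\kappa\sum_j(1-p_j)\lambda_j .$$
Both sides are affine in $p$. So it suffices to check the vertices of $\{p\in[0,1]^n:\sum p_j\le k\}$, which are indicators of sets $J$ with $|J|\le k$.

For $j\in J$, each monomial of $e_t(\lambda_{-j})$ has at least $t-k+1$ factors indexed outside $J$. Hence
$$(t-k+1)\,e_t(\lambda_{-j})\le e_{t-1}(\lambda_{-j})\sum_{i\notin J}\lambda_i .$$
Divide by $(t-k+1)\,e_{t-1}(\lambda_{-j})$ and sum over $j\in J$. ∎

**Proof of Theorem 4.1.** It suffices to treat scalar $f$. The argument works in any real Hilbert space. The hypothesis gives $t\ge k$ and $\kappa(1/\alpha+1/\gamma)\le1$. Let $\mathcal V=\mathrm{span}\,\psi^\circ$. If $\gamma=\infty$, only targets in $\mathcal V$ are considered.

Take finitely many pairs $(f_i,h_i)$, where each $h_i$ is a multiple of a member of $\mathcal H$, and weights $\mu_i\ge0$. Let $v_i$ be the projection of $f_i$ on $\mathcal V$. In an orthonormal basis of the span of all these vectors, let $F,H,V$ have columns $\sqrt{\mu_i}f_i$, $\sqrt{\mu_i}h_i$ and $\sqrt{\mu_i}v_i$. Let $P$ project on the row space of $V$, and put
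$$x=\|(F-H)(I-P)\|_F,\qquad y=\|F-V\|_F .$$

Since $V(I-P)=0$, we have $\|F(I-P)\|_F\le y$ and $\|H(I-P)\|_F\le x+y$. By Cauchy–Schwarz, $\kappa(x+y)^2\le\alpha x^2+\gamma y^2$. The set $S$ from Lemma A.1 therefore satisfies
$$\|Q_SF\|_F^2\le\|(F-H)P\|_F^2+\kappa(x+y)^2+y^2\le\alpha\|F-H\|_F^2+(1+\gamma)\|F-V\|_F^2 .$$

Such an $S$ exists for every choice of weights. By the minimax theorem for finite games, some convex combination $T$ of the projections $\Pi_S$ onto spans of committees satisfies
$$\|f\|^2-\langle f,Tf\rangle\le\alpha\|f-h\|^2+(1+\gamma)\,\mathrm{dist}(f,\mathcal V)^2 \tag{5}$$
for every pair $(f,h)$ in the list.

Let $\mathcal K$ be the closed convex hull of all the $\Pi_S$ in the Hilbert–Schmidt norm. It is bounded by $\sqrt t$, and hence weakly compact. Each constraint (5) is a closed half-space, and any finitely many have a common point in $\mathcal K$. So some $T\in\mathcal K$ satisfies all of them.

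If $\mathcal H$ is finite, $T$ is a convex combination of the $\Pi_S$, and its weights give the required law. Otherwise, take a finite convex combination within distance $\eta$ of $T$. ∎

## Appendix B: Omitted proofs of the lower bounds

**Claim B.1.** Let $\mathcal V\subseteq\mathbb R^n$ have dimension $k$. There is an instance with exact CI, satisfying Assumption 2.1, and an isometry $\mathbb R^n\to L^2(P_{X_1})$ that maps $\mathcal V$ onto $\mathrm{span}\,\psi^*=\{\mathbb E[g(\bar Y)|X_1]:g\text{ real-valued}\}$.

*Proof.* Let $X_1$ be uniform on $n$ points. Choose an isometry that sends a unit vector of $\mathcal V$ to the constant $1$. Take $u_1,\dots,u_k$ that span $\mathcal V\cap1^\perp$ and sum to zero. For small $\delta>0$, set $\Pr(\bar Y=y|X_1)=1/k+\delta u_y$. These functions span $\mathcal V$. Let $X_2$ be the one-hot encoding of $\bar Y$. ∎

**Proof of Proposition 3.2.** Let $\mathcal H$ be the standard basis $\{\mathbf e_i\}$ of $\mathbb R^{2k-1}$. By the Schur–Horn theorem there is an orthogonal projection $P$ of rank $k$ with all diagonal entries equal to $\ell=k/(2k-1)>1/2$. Let $\mathcal V$ be its range.

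A committee of width $2k-2$ omits some $\mathbf e_i$. For $f=P\mathbf e_i$ its error is at least $\ell^2$, whereas $\mathrm{opt}(f)\le\ell-\ell^2<\ell^2$. Apply Claim B.1. ∎

**Proof of Theorem 4.2.** We may assume that $\tau>1$ and that committees have exactly $t=\lfloor\tau k\rfloor$ members. Put
$$c_0=(1/\alpha+1/\gamma)^{-1}<\frac1{\tau-1},\qquad \epsilon=\frac{\alpha}{\alpha+\gamma},\qquad N=k^2 .$$

*The instance.* Draw independent $x_1,\dots,x_N\sim\mathcal N(0,I_k)$, and let $\rho>0$ be a constant chosen below. In $\mathbb R^k\oplus\mathbb R^N$ take
$$\mathcal V=\mathbb R^k\oplus0,\qquad h_i=\big(x_i/\sqrt{\rho k},\ \mathbf e_i\big),\qquad f_i=\big(x_i/\sqrt{\rho k},\ \epsilon\,\mathbf e_i\big),$$
and $\mathcal H=\{h_i\}$. For each $f_i$ the right side of (2) is at most
$$\alpha(1-\epsilon)^2+(1+\gamma)\epsilon^2=\epsilon^2+c_0 .$$

*The error of a committee.* Put $G_S=\rho kI+\sum_{j\in S}x_jx_j^\top$. For $i\notin S$, the ridge regression formula gives
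$$e_{\rm apx}(S;f_i)=\epsilon^2+x_i^\top G_S^{-1}x_i .$$
For $i\in S$ the right side is at most $2$. Writing $\hat\Sigma=N^{-1}\sum_ix_ix_i^\top$, we get
$$\frac1N\sum_ie_{\rm apx}(S;f_i)\ge\epsilon^2+\lambda_{\min}(\hat\Sigma)\,\mathrm{Tr}\,G_S^{-1}-\frac{2t}N . \tag{6}$$
Since $N/k\to\infty$, $\lambda_{\min}(\hat\Sigma)\to1$ in probability.

*A bound for all committees.* For fixed $S$, the spectrum of $k^{-1}\sum_{j\in S}x_jx_j^\top$ converges to a Marchenko–Pastur law $\nu$ with $\int x^{-1}d\nu=1/(\tau-1)$. So $\mathbb E\,\mathrm{Tr}\,G_S^{-1}\to\int(\rho+x)^{-1}d\nu$. Choose $\rho,\delta>0$ so that this limit exceeds $c_0+2\delta$.

The function $\sigma\mapsto(\rho k+\sigma^2)^{-1}$ is $(\rho k)^{-3/2}$-Lipschitz. The vector of singular values is 1-Lipschitz in the Frobenius norm. Hence $\mathrm{Tr}\,G_S^{-1}$ is $\rho^{-3/2}k^{-1}$-Lipschitz in $(x_j)_{j\in S}$. For large $k$, Gaussian concentration gives
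$$\Pr\big(\mathrm{Tr}\,G_S^{-1}<c_0+\delta\big)\le\exp(-\delta^2\rho^3k^2/2).$$

There are only $e^{O(k\log k)}$ committees. So for large $k$, some choice of the $x_i$ makes the right side of (6) exceed $\epsilon^2+c_0$ for every $S$. Averaging over any random committee shows that (2) fails for some $f_i$. Apply Claim B.1, and note that $f_i\in\mathcal V$ when $\gamma=\infty$. ∎

## Appendix C: Omitted proof with finite samples

**Proof of Theorem 4.4.** Let $\|a\|\le b$. By (3), the empirical and population means of $(a^\top X_2-\sum c_hh)^2$ differ by at most
$$\zeta(b+\|c\|_1)^2\le2\zeta b^2+\lambda\|c\|^2 .$$
Therefore
$$L_0-2\zeta b^2\le\hat L_\lambda\le L_{2\lambda}+2\zeta b^2,\qquad|\hat L(a,h)-L(a,h)|\le4\zeta b^2 . \tag{7}$$

Apply Theorem 4.1 with $\alpha=\gamma=1$ in the Hilbert space $L^2(P_{X_1})\oplus\mathbb R^{\mathcal H}$. Use the class $\{(h,\sqrt{2\lambda}\,\mathbf e_h)\}$, the subspace $\mathrm{span}\,\bar\psi\oplus0$, and the targets $(a^\top\psi^*,0)$. These targets lie within $b\epsilon_{\rm CI}$ of the subspace. With (1), we obtain a law $\pi^*$ such that, for all $\|a\|\le b$ and $h\in\mathcal H$,
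$$\mathbb E_{\pi^*}L_{2\lambda}(a,S)\le L(a,h)+2\lambda+2b^2\epsilon_{\rm CI}^2 .$$

Now use $\hat\Delta(\hat\pi)\le\hat\Delta(\pi^*)$, apply (7) to both laws, and cancel the variance term in (1). Since $2\lambda+12\zeta b^2\le20kb^2\zeta$,
$$\mathbb E_{\hat\pi}\,e_{\rm apx}(S;a^\top\psi^*)\le\|a^\top\psi^*-h\|^2+2b^2\epsilon_{\rm CI}^2+20kb^2\zeta .$$

Take $a=W^\top$, so that $\|f^*-a^\top\psi^*\|\le b\epsilon_{\rm CI}$. The triangle inequality gives
$$\sqrt{\mathbb E_{\hat\pi}\,e_{\rm apx}(S;f^*)}\le\sqrt{\|f^*-h\|^2+20kb^2\zeta}+(1+\sqrt3)\,b\,\epsilon_{\rm CI}.$$

Finally we use [17, Theorem 1]. For any distribution of features in $\mathbb R^t$ and $|Y|\le1$, clipped minimum-norm least squares has expected risk at most $8t/(n_2+1)$ above that of the best linear predictor. Apply it conditionally on $S$. ∎

## Appendix D: Omitted proofs for Section 6

**Proof of Lemma 6.1.** Let $Q_i$ and $Q_{-i}$ be the projections orthogonal to the spans of $\phi_i$ and $\phi_{-i}$. Choose $\mathcal V_i\subseteq\mathcal V$, of dimension $r_i=\mathrm{adv}(\phi_i,\phi_{-i})$, such that $\|Q_iv\|<\|Q_{-i}v\|$ for all nonzero $v\in\mathcal V_i$. Assume $r=\sum r_i>0$.

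The space
$$\mathcal C=\Big\{c=(c_i):c_i\in\mathcal V_i,\ \sum_ic_i=0\Big\}$$
has dimension at least $r-k$. For $c\in\mathcal C$ put $u(c)=\sum_iQ_ic_i$. Since $Q_{-i}Q_j=Q_{-i}$ for $j\ne i$, we have $Q_{-i}c_i=-Q_{-i}(u(c)-Q_ic_i)$. So whenever $c_i\neq0$,
$$\|Q_ic_i\|<\|u(c)-Q_ic_i\| .$$
It follows that $u(c)\ne0$ for $c\neq0$, and that
$$\langle u(c),Q_ic_i\rangle<\tfrac12\|u(c)\|^2\qquad\text{for all }i\text{ and all }c\ne0. \tag{8}$$

Give $\mathcal C$ the inner product $\langle u(c),u(c')\rangle$. Let $T_i$ be the operator that represents the bilinear form $\langle u(c),Q_ic_i'\rangle$. Then $\sum_iT_i=I$ and $\mathrm{rank}\,T_i\le r_i$.

The trace of $T_i$ is that of its compression to its range. By (8), it is less than $r_i/2$ whenever $r_i>0$. Hence $r-k\le\dim\mathcal C<r/2$, which gives $r\le2k-1$. ∎

**Proof of Theorem 6.2.** *Random committee.* Given any law on $\Phi$, draw $\phi_0,\dots,\phi_t$ independently from it. By Lemma 6.1 and symmetry, the expected advantage of $\phi_0$ over the other $t$ is at most $(2k-1)/(t+1)$. The minimax theorem gives a law $\pi$ on committees that achieves this bound against every $\phi$.

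*Fixed committee.* Draw $S_0,\dots,S_t$ independently from $\pi$, and apply Lemma 6.1 to these $t+1$ representations. Some value of $S=S_1\cup\dots\cup S_t$ has $\mathbb E_{S_0}\mathrm{adv}(S_0,S)\le(2k-1)/(t+1)$. The number of positive eigenvalues is subadditive, so
$$\mathrm{adv}(\phi,S)\le\mathrm{adv}(\phi,S_0)+\mathrm{adv}(S_0,S).$$
Average over $S_0$.

*Downstream error.* On $\mathcal V$, the quadratic form $e_{\rm apx}(S;v)-e_{\rm apx}(\phi;v)$ has $\mathrm{adv}(\phi,S)$ positive eigenvalues, each at most one. The coordinates $f_y^*$ lie in $\mathcal V$. For any unit vector $w\in\mathcal V$, Cauchy–Schwarz gives
$$\sum_y\langle f_y^*,w\rangle^2=\sum_y\big(\mathbb E[w(X_1)\mathbf 1\{\bar Y=y\}]\big)^2\le1/k .$$
Summing over the eigenvectors with positive eigenvalue yields
$$e_{\rm apx}(S;f^*)-e_{\rm apx}(\phi;f^*)\le\mathrm{adv}(\phi,S)/k .$$
Take the expectation over $S$.

*Lower bound.* Let $B$ be uniform on $\{1,\dots,2t\}$. Independently, let $s_1,s_2$ be uniform signs with correlation $\rho=(20t)^{-1/2}$. Take $X_1=(B,s_1)$, and let $X_2$ be the one-hot encoding of $(B,s_2)$. The encoder $\phi_j$ outputs the one-hot encoding of $B$ together with $s_1\mathbf 1\{B=j\}$.

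Let the label $Y_j$ be $(B,s_1)$ when $B=j$, and $(B,s_2)$ otherwise. Each $Y_j$ is uniform on $4t$ values and satisfies Assumption 2.1. Its value determines one of the views, so CI holds.

Any law on committees of $t$ encoders omits some $\phi_j$ with probability at least $1/2$. When $\phi_j$ is omitted, the error on $Y_j$ is at least $1/(4t)$. The encoder $\phi_j$ itself has error $(2t-1)\rho^2/(4t)\le1/(40t)$. The expected difference is therefore at least $1/(8t)-1/(40t)=1/(10t)$. ∎

**Proof of Theorem 6.3.** Write $R_j$ for the residual matrix after $j$ steps. The matrices $R_j$ and the gaps are nonincreasing, and by (1) the initial gap is at most $\Lambda$.

Suppose the gap at step $s$ is $g>\eta$. For $j\ge s$ put
$$C_j=I+\tfrac4g(R_s-R_j).$$
By (4), $0\preceq R_s-R_j\preceq\mathbb E\,\psi^*\psi^{*\top}$, and the last matrix has rank at most $k$. So $\det C_j\le(1+4\Lambda/\eta)^k$.

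Consider a step $j$ at which the gap still exceeds $g/2$. Let $(a,h,c)$ be the chosen triple and $\ell=\mathbb E(a^\top X_2-ch)^2$. Then
$$a^\top R_sa\le\ell+g,\qquad a^\top R_ja\ge\ell+g/4,\qquad a^\top R_{j+1}a\le\ell .$$
Thus $a^\top C_ja\le4$ and $a^\top(C_{j+1}-C_j)a\ge1$. Since $C_{j+1}\succeq C_j$, it follows that $\det C_{j+1}\ge\frac54\det C_j$.

The gap therefore halves within $5k\ln(1+4\Lambda/\eta)$ steps. After $\lceil\log_2(\Lambda/\eta)\rceil$ halvings it is at most $\eta$. The claim follows from (1) and homogeneity in $a$. ∎
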